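\documentclass{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Sharp convergence rates of the penalty method\\
for optimal control of linear systems with time delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the quadratic penalty method for fixed-endpoint optimal control of
linear time-invariant systems with finitely many delays in the state, its
derivative and the control. For a compact control set and a nonnegative cost
satisfying a local Lipschitz condition, the penalized values converge to the
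optimal value at every reachable target, without convexity or controllability.
When the control set is a finite union of polytopes, we give an explicit rate.
If the system has no undelayed state term, the exponent depends on the sums of
the delays and not on the dimension of the state. We show that this exponent is
then the best possible, in the worst case over such systems, for every choice of
delays that includes a state delay shorter than the horizon.
\end{abstract}


\section{Introduction}

Penalizing the state equation turns an optimal control problem into a family of
variational problems. The idea goes back to Balakrishnan \cite{Bal}, and penalty
functions have long been used for systems with time delays, both to derive
multiplier rules \cite{Col} and to compute solutions \cite{WT}. Benharrat and
Torres \cite{BT} applied it to the problem
\begin{equation}
\label{eq:BT}
\begin{gathered}
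\min\int_0^T l\bigl(t,x(t),\dot x(t-\tau_2),u(t)\bigr)\,dt,\\
\dot x(t)=Ax(t-\tau_1)+Bu(t),\qquad u(t)\in U,\qquad x(T)=\alpha,
\end{gathered}
\end{equation}
with a given history and with $l$ differentiable, and convex in its last two
arguments. Their main theorem \cite[Theorem~3.3]{BT} states that a subsequence
of the penalized solutions converges weakly to a solution of \eqref{eq:BT} as
the penalty parameter $c$ tends to infinity. It gives no rate.

The closest quantitative results known to us concern exact penalties for systems
without delays. They cover free endpoints \cite{DF}, and fixed endpoints under a
controllability condition \cite{GZ} or, more generally, for convex control
constraints and a target in the relative interior of the reachable set
\cite[Theorem~6]{Dol}.

Here we obtain a rate at \emph{every} reachable target, boundary points
included. We allow several delays in the state, its derivative and the control,
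commensurate or not, and we need neither convexity nor differentiability. For
problem \eqref{eq:BT} the result is as follows. Let $V$ and $V_c$ be the values
of the original and penalized problems, let $U$ be a finite union of polytopes
with affine hull of dimension $d$, and put $K=\lceil T/\tau_1\rceil$. If $l\ge0$
has a bounded Lipschitz modulus, then
\begin{equation}
\label{eq:intro}
0\le V-V_c\le C\,c^{-1/(2(K!)^d-1)}.
\end{equation}
This order is attained by a problem with a quadratic cost and $U=[0,1]^d$. If the
modulus is only square integrable in $t$, as in \cite{BT}, the best exponent is
$1/(4(K!)^d-1)$. With several delays, $K!$ is replaced by a product over the sums
of delays that are smaller than $T$.

Some of our tools are known. We use the facial reduction of Borwein and Wolkowicz
\cite{BW}, and compose one H\"older estimate per reduction step, as Sturm
\cite{Stu} did for matrix inequalities. For integrals of set-valued maps,
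successive maximization and the resulting strong convergence are due to Olech
\cite{Ole}; see also \cite{Rze}. The qualitative part of our theorem follows
their ideas. The estimate for one step, through the zeros of a switching
function, is standard in bang-bang control \cite{DV}. The new ingredients are a
count that bounds the total loss over all steps in terms of the delays, and a
construction that attains this bound.

Section~\ref{sec:sys} deals with the control system alone and ends with an error
bound for the terminal constraint (Theorem~\ref{th:eb}). In Section~\ref{sec:oc}
we deduce the convergence theorem (Theorem~\ref{th:main}), whose sharpness is
proved in Section~\ref{sec:sharp} (Theorem~\ref{th:sharp}).
Section~\ref{sec:conc} contains concluding remarks.


\section{Linear control systems with time delays}
\label{sec:sys}

Let $I=[0,T]$. Let $\mathcal A,\mathcal D\subset(0,\infty)$ and
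$\mathcal B\subset[0,\infty)$ be finite sets with $0\in\mathcal B$. We consider
the system
\begin{equation}
\label{eq:sys}
\dot x(t)=A_0x(t)+\sum_{h\in\mathcal A}A_hx(t-h)
+\sum_{h\in\mathcal D}D_h\dot x(t-h)+\sum_{h\in\mathcal B}B_hu(t-h),
\quad t\in I,
\end{equation}
with constant matrices, $x(t)\in\mathbb R^N$, $u(t)\in\mathbb R^m$ and
$x(0)=x_0$. At negative times, $x$, $\dot x$ and $u$ always stand for prescribed
bounded measurable functions. If $A_0\ne0$, we enlarge $\mathcal A$, using zero
matrices, so that $\mathcal D\subset\mathcal A$. We write
\begin{itemize}
\item $\phi[x,u]$ for the left-hand side of \eqref{eq:sys} minus its right-hand
side;
\item $\mathcal U$ for the set of measurable maps from $I$ to a given set
$U\subset\mathbb R^m$, and $d$ for the dimension of the affine hull of $U$;
\item $\mathcal F$ for the set of $u\in\mathcal U$ that steer \eqref{eq:sys} to a
given target $x(T)=\alpha$;
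\item $\chi$ for the minimal polynomial of $A_0$ and $\nu$ for its degree, so that
$\nu=1$ when $A_0=0$;
\item $\|\cdot\|_p$ for the norm of $L^p(I)$, and $\partial=d/ds$.
\end{itemize}
The letters $C$ and $\kappa$ denote positive constants that may depend on all the
data and may change from line to line. Our standing assumptions are:
\begin{itemize}
\item[$(A_1)$] $U$ is compact;
\item[$(A_2)$] $\mathcal F$ is not empty.
\end{itemize}
We call $U$ \emph{polyhedral} if it is a finite union of convex hulls of finite
sets. In particular, finite sets are polyhedral.

\begin{definition}[Delay index]
A \emph{route} is an element of $\mathcal B$ followed by a finite, possibly
empty, sequence of steps. Each step is either a \emph{state step}
$h\in\mathcal A$ or a \emph{neutral step} $h\in\mathcal D$, and repetitions are
allowed. The \emph{duration} of a route is the sum of its entries, and its
\emph{order} is the number of its state steps. Let
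$0=\omega_0<\dots<\omega_M$ be the distinct durations smaller than $T$, and let
$n_j$ be the largest order of a route of duration $\omega_j$. The \emph{delay
index} is
$$
\Lambda=\prod_{j=0}^M\bigl(\nu(1+n_j)\bigr)^d .
$$
We also put $\omega_{M+1}=T$ and $I_j=(\omega_j,\omega_{j+1})$.
\end{definition}

For the system in \eqref{eq:BT} we have $\omega_j=j\tau_1$ and $n_j=j$, so
$\Lambda=(K!)^d$.

\begin{lemma}
\label{lem:rep}
For $u\in\mathcal U$, system \eqref{eq:sys} has a unique solution $x^u$, and these
solutions form a bounded subset of $W^{1,\infty}(I)$. If $u,\hat u\in\mathcal U$,
$1\le p\le\infty$, $x\in H^1(I)$ and $x(0)=x_0$, then
\begin{equation}
\label{eq:stab}
\|x^u-x^{\hat u}\|_{W^{1,p}}\le C\|u-\hat u\|_p,\qquad
\|x-x^u\|_{H^1}\le C\|\phi[x,u]\|_2 .
\end{equation}
Moreover, there are $y\in\mathbb R^N$ and entire matrix functions $P_j$ with
$\chi(\partial)^{1+n_j}P_j=0$ such that, for $w(s)=u(T-s)$,
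\begin{equation}
\label{eq:rep}
x^u(T)-\alpha=Ew-y,\qquad Ew:=\int_0^TG(s)w(s)\,ds,\qquad
G=P_0+\dots+P_j\ \text{ on }I_j.
\end{equation}
\end{lemma}

\begin{proof}
Let $S_h$ be the delay by $h$ of functions on $I$ extended by zero to negative
times, and let $(Rf)(t)=\int_0^te^{(t-s)A_0}f(s)\,ds$. For $f\in L^p$, consider
$$
\dot z=A_0z+\sum_{h\in\mathcal A}A_hS_hz+\sum_{h\in\mathcal D}D_hS_h\dot z+f
$$
in the space of $z\in W^{1,p}(I)$ with $z(0)=0$. On this space, integration by
parts gives $R\dot z=z+RA_0z$. The equation is therefore equivalent to $z=Qz+Rf$,
where
$$
Q=\sum_{h\in\mathcal A}R(A_h+A_0D_h)S_h+\sum_{h\in\mathcal D}D_hS_h
$$
and $D_h:=0$ for $h\notin\mathcal D$. The shifts commute with $R$ and with
constant matrices, and $S_h=0$ for $h\ge T$. Hence the bounded operator $Q$ is
nilpotent, the unique solution is $z=\sum_{k\ge0}Q^kRf$, and
$\|z\|_{W^{1,p}}\le C\|f\|_p$.

System \eqref{eq:sys} is this equation for $z=x-x_0$ and
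$f=\sum_hB_hS_hu+f_0$, where $f_0\in L^\infty$ collects the initial data. This
gives existence, uniqueness and boundedness. Taking $f=\sum_hB_hS_h(u-\hat u)$ and
$f=\phi[x,u]$ gives \eqref{eq:stab}.

Finally, expand $\sum_kQ^kR\sum_hB_hS_h$ as a sum over routes. A route of duration
$\omega$ and order $n$ contributes $S_\omega$ times a product of constant matrices
and $n+1$ factors $R$. This product is a convolution whose kernel has a strictly
proper rational Laplace transform with denominator $\chi^{n+1}$. The kernel is thus
an entire solution of $\chi(\partial)^{n+1}P=0$, and so are its translates.
Grouping the routes by duration yields \eqref{eq:rep}.
\end{proof}

We use two classical results \cite[Theorems~13.33 and~18.19]{AB}. By Lyapunov's
theorem, for $f\in L^1(I,\mathbb R^n)$ and $\vartheta\in[0,1]$ there is a
measurable $\Gamma\subset I$ with $\int_\Gamma f=\vartheta\int_If$. By the
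measurable maximum theorem, the maximizers of a Carath\'eodory function over a
measurable map with nonempty compact values form a map of the same kind, which has
a measurable selection.

Given $p_1,\dots,p_\ell\in\mathbb R^N$, put $\sigma_k(s)=G(s)^*p_k$, $F_0(s)=U$ and
$$
g_k(s,v)=\max_{v'\in F_{k-1}(s)}\sigma_k(s)\cdot(v'-v),\qquad
F_k(s)=\{v\in F_{k-1}(s):g_k(s,v)=0\}.
$$
Let $\mathcal S_k$ be the set of measurable $w$ with $w(s)\in F_k(s)$ a.e.

\begin{proposition}
\label{prop:faces}
One can choose $\ell\ge0$ and $p_1,\dots,p_\ell$ so that:
\begin{enumerate}
\item for $1\le k\le\ell$ we have $\mathcal S_k\ne\mathcal S_{k-1}$, and
$\int_Ig_k(s,w(s))\,ds\le C|Ew-y|$ for all $w\in\mathcal S_{k-1}$;
\item for every $w\in\mathcal S_\ell$ there is $\hat w\in\mathcal S_\ell$ with
$E\hat w=y$ and $\|w-\hat w\|_1\le C|Ew-y|$.
\end{enumerate}
\end{proposition}

\begin{proof}
1) The sets $E\mathcal S_k$ are convex by Lyapunov's theorem, and
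$y\in E\mathcal S_0$ by $(A_2)$. Suppose that $y\in E\mathcal S_{k-1}$. If $y$ lies
in the relative interior of this set, stop and put $\ell=k-1$. Otherwise choose a
linear form $p_k$ that is not constant on $E\mathcal S_{k-1}$ and attains its
maximum there at $y$. By measurable selection,
$p_k\cdot y=\int_I\max_{v\in F_{k-1}(s)}\sigma_k(s)\cdot v\,ds$. Hence
$$
\int_Ig_k(s,w(s))\,ds=p_k\cdot(y-Ew),\qquad w\in\mathcal S_{k-1}.
$$
The integrand is nonnegative, so
$E\mathcal S_k=\{z\in E\mathcal S_{k-1}:p_k\cdot z=p_k\cdot y\}$. This set contains
$y$ and has smaller dimension than $E\mathcal S_{k-1}$. Thus item 1 holds and the
process stops.

2) Let $\varepsilon=|Ew-y|>0$. Since $y$ is in the relative interior of
$E\mathcal S_\ell$, there are $\rho>0$, independent of $w$, and
$w'\in\mathcal S_\ell$ with $Ew'=y-\rho(Ew-y)/\varepsilon$. For
$\vartheta=\varepsilon/(\varepsilon+\rho)$ we have $Ew+\vartheta E(w'-w)=y$.
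Lyapunov's theorem, applied to $(1,G(w'-w))$, gives a set $\Gamma$ of measure
$\vartheta T$ with $\int_\Gamma G(w'-w)=\vartheta E(w'-w)$. Take $\hat w=w'$ on
$\Gamma$ and $\hat w=w$ elsewhere.
\end{proof}

Fix such a choice. The next proposition is the key step. A single $\sigma_k$ may
vanish to high order on an interval $I_j$ where $n_j$ is small, so the orders have
to be counted together.

\begin{proposition}
\label{prop:count}
If $U$ is polyhedral, there are positive integers $\mu_1,\dots,\mu_\ell$ such that
\begin{enumerate}
\item $\int_I\dist(w(s),F_k(s))\,ds\le C|Ew-y|^{1/(\nu\mu_k)}$ for all
$w\in\mathcal S_{k-1}$;
\item $\prod_{k=1}^\ell(\nu\mu_k)\le\Lambda$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\mathcal V$ be the set of all vertices of the polytopes that form $U$. By
induction, each $F_k(s)$ is a union of convex hulls of subsets of $\mathcal V$.
Define the linear spaces
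$$
L_{k,j}=\{e\in\operatorname{span}(U-U):\sigma_i\cdot e\equiv0\text{ on }I_j
\text{ for }1\le i\le k\}.
$$
They decrease with $k$, and $\dim L_{0,j}=d$. Let $Z$ consist of
$\omega_0,\dots,\omega_{M+1}$ and, for each $j$, of the zeros in $I_j$ of those
functions $\sigma_k\cdot e$, with $e\in\mathcal V-\mathcal V$, that do not vanish
identically on $I_j$. By Lemma~\ref{lem:rep}, $Z$ is finite. Two vertices in
$F_k(s)$ give the same value to each of $\sigma_1(s),\dots,\sigma_k(s)$. Therefore
\begin{equation}
\label{eq:diff}
F_k(s)-F_k(s)\subset L_{k,j},\qquad s\in I_j\setminus Z.
\end{equation}
Let $\mu_k$ be the least integer $\mu\ge0$ such that
$$
\chi(\partial)^\mu(\sigma_k\cdot e)\equiv0\ \text{ on }I_j
\quad\text{for all $j$ and all }e\in L_{k-1,j}.
$$
It exists by Lemma~\ref{lem:rep}. If $\mu_k$ were zero, \eqref{eq:diff} would give
$\mathcal S_k=\mathcal S_{k-1}$. Thus $\mu_k\ge1$.

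1) Let $s\in I_j\setminus Z$ and $v\in F_{k-1}(s)$. Choose
$\mathcal W\subset\mathcal V$ with $v\in\conv\mathcal W\subset F_{k-1}(s)$, and
choose $v_*\in\mathcal V\cap F_k(s)$. For $v'\in\mathcal W\setminus F_k(s)$, the
vector $e=v_*-v'$ lies in $L_{k-1,j}$, and $g_k(s,v')=\sigma_k(s)\cdot e>0$. So
$\sigma_k\cdot e$ agrees on $I_j$ with a nonzero entire solution of a linear
equation of order $\nu\mu_k$ with constant coefficients. The zeros of this solution
in $\overline{I_j}$ belong to $Z$ and have multiplicity less than $\nu\mu_k$. Only
finitely many such functions occur, so
$$
g_k(s,v')\ge\kappa\dist(s,Z)^{\nu\mu_k-1}.
$$
Write $v$ as a convex combination of $\mathcal W$, and let $\vartheta$ be the total
weight of the points outside $F_k(s)$. Since
$\conv(\mathcal W\cap F_k(s))\subset F_k(s)$, we have
$\dist(v,F_k(s))\le\vartheta\diam U$. Since $g_k(s,\cdot)$ is affine, it follows
that
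$$
\dist(v,F_k(s))\le C\dist(s,Z)^{1-\nu\mu_k}g_k(s,v).
$$
We use this bound where $\dist(s,Z)\ge\eta$, and the bound $\diam U$ elsewhere. By
Proposition~\ref{prop:faces},
$$
\int_I\dist(w(s),F_k(s))\,ds\le C\bigl(\eta+\eta^{1-\nu\mu_k}|Ew-y|\bigr)
\quad\text{for all }\eta>0.
$$
Take $\eta=|Ew-y|^{1/(\nu\mu_k)}$, or let $\eta\to0$ if $Ew=y$.

2) We claim that, for every integer $\mu\ge0$,
\begin{equation}
\label{eq:count}
\#\{k:\mu_k>\mu\}\le d\;\#\{j:n_j\ge\mu\}.
\end{equation}
Call a \emph{block} a maximal string of consecutive indices whose first member
satisfies $n_j\ge\mu$ and whose other members do not. There are
$\#\{j:n_j\ge\mu\}$ blocks. The operator $\chi(\partial)^\mu$ annihilates every
$P_j$ with $n_j<\mu$. By \eqref{eq:rep}, the function $\chi(\partial)^\mu\sigma_k$
therefore vanishes on $I_j$ if $j$ belongs to no block. On all the intervals of a
block $\beta$ it agrees with one and the same entire function $\psi_{k,\beta}$. Put
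$$
W_{k,\beta}=\sum_{j\in\beta}L_{k,j}.
$$
If $j\in\beta$ and $e\in L_{k,j}$, then $\psi_{k,\beta}\cdot e$ vanishes on $I_j$,
and hence everywhere. So $\psi_{k,\beta}\cdot e\equiv0$ for all $e\in W_{k,\beta}$.

Now let $\mu_k>\mu$. Then there are a block $\beta$, an index $j\in\beta$ and a
vector $e\in L_{k-1,j}$ with $\psi_{k,\beta}\cdot e\not\equiv0$. Consequently
$W_{k,\beta}\subsetneq W_{k-1,\beta}$. For a given block this happens for at most
$d$ values of $k$, which proves \eqref{eq:count}.

With $\mu=0$ we get $\ell\le d(M+1)$. With $\mu\ge1$, telescoping gives
$$
\prod_{k=1}^\ell\mu_k
=\prod_{\mu\ge1}\Bigl(\frac{\mu+1}{\mu}\Bigr)^{\#\{k:\,\mu_k>\mu\}}
\le\prod_{\mu\ge1}\Bigl(\frac{\mu+1}{\mu}\Bigr)^{d\,\#\{j:\,n_j\ge\mu\}}
=\prod_{j=0}^M(1+n_j)^d .
$$
Multiplying by $\nu^\ell\le\nu^{d(M+1)}$ proves item 2.
\end{proof}

\begin{theorem}[Error bound for the terminal constraint]
\label{th:eb}
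Assume $(A_1)$ and $(A_2)$. If $u_n\in\mathcal U$ and $x^{u_n}(T)\to\alpha$, then
$\dist_{L^1}(u_n,\mathcal F)\to0$. If $U$ is polyhedral, then
$$
\dist_{L^1}(u,\mathcal F)\le C|x^u(T)-\alpha|^{1/\Lambda}
\quad\text{for all }u\in\mathcal U.
$$
\end{theorem}

\begin{proof}
Given $u\in\mathcal U$, put $w_0(s)=u(T-s)$. For $1\le k\le\ell$, let $w_k(s)$ be a
point of $F_k(s)$ nearest to $w_{k-1}(s)$, chosen measurably. Put
$\varepsilon_k=|Ew_k-y|$. As $G$ is bounded, Proposition~\ref{prop:faces} gives
\begin{equation}
\label{eq:chain}
\varepsilon_k\le\varepsilon_{k-1}+C\|w_k-w_{k-1}\|_1,\qquad
\dist_{L^1}(u,\mathcal F)\le\sum_{k=1}^\ell\|w_k-w_{k-1}\|_1+C\varepsilon_\ell .
\end{equation}

Suppose that $\varepsilon_{k-1}\to0$ along a sequence of controls. Then
$g_k(\cdot,w_{k-1})\to0$ in $L^1$, so every subsequence has a further subsequence
along which this convergence holds a.e. By compactness of $F_{k-1}(s)$, we then have
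$\dist(w_{k-1}(s),F_k(s))\to0$ a.e. Dominated convergence shows that
$\|w_k-w_{k-1}\|_1\to0$ along the whole sequence, and so $\varepsilon_k\to0$.
Induction on $k$ and \eqref{eq:chain} prove the first assertion.

If $U$ is polyhedral, Proposition~\ref{prop:count} and the boundedness of
$\varepsilon_{k-1}$ give
$$
\varepsilon_k+\|w_k-w_{k-1}\|_1\le C\varepsilon_{k-1}^{1/(\nu\mu_k)}.
$$
Composing these estimates and using $\prod_k(\nu\mu_k)\le\Lambda$ in
\eqref{eq:chain} proves the second assertion.
\end{proof}


\section{Optimal control with time delays}
\label{sec:oc}

Let $\tau\ge0$ and $X=\{x\in H^1(I,\mathbb R^N):x(0)=x_0,\ x(T)=\alpha\}$. The
optimal control problem is
\begin{equation}
\label{P}
\tag{$\mathcal P$}
\begin{gathered}
V=\inf\{J(x,u):(x,u)\in X\times\mathcal U,\ \phi[x,u]=0\},\\
J(x,u)=\int_0^Tl\bigl(t,x(t),\dot x(t-\tau),u(t)\bigr)\,dt.
\end{gathered}
\end{equation}
Its admissible pairs are the $(x^u,u)$ with $u\in\mathcal F$. Fix $q\in[1,2]$, with
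conjugate exponent $q'\in[2,\infty]$. On the cost we assume:
\begin{itemize}
\item[$(H_1)$] $l:I\times\mathbb R^N\times\mathbb R^N\times U\to[0,\infty)$ is
measurable in $t$, and $l(\cdot,0,0,v_0)\in L^1(I)$ for some $v_0\in U$;
\item[$(H_2)$] for each $\varrho>0$ there are $\gamma_\varrho\in L^{q'}(I)$ and
$C_\varrho\ge0$ such that
$$
|l(t,a,b,v)-l(t,a',b',v')|\le\bigl(\gamma_\varrho(t)+C_\varrho(|b|+|b'|)\bigr)
\bigl(|a-a'|+|b-b'|+|v-v'|\bigr)
$$
for a.e.\ $t$, whenever $|a|,|a'|\le\varrho$.
\end{itemize}
Nonnegative quadratic costs with bounded coefficients satisfy these hypotheses with
$q=1$. In \cite{BT} the set $U$ is left unspecified, and both
$l\ge\rho|v|$ and $l\le\gamma_1(t)$ are assumed. These two conditions are compatible
only if $v$ is confined to a bounded set, which is the reason for $(A_1)$. The other
bounds imposed in \cite{BT} then give $(H_1)$ and $(H_2)$ with $q=2$.

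For $c\ge1$, the penalized problem is
\begin{equation}
\label{Pc}
\tag{$\mathcal P_c$}
V_c=\inf_{X\times\mathcal U}J_c,\qquad
J_c(x,u)=J(x,u)+\frac c2\|\phi[x,u]\|_2^2 .
\end{equation}
Without convexity it may have no solution. We therefore call
$(x_c,u_c)\in X\times\mathcal U$ an \emph{approximate solution} if
$J_c(x_c,u_c)\le V_c+1/c$. Such pairs always exist, and exact solutions are among
them.

\begin{proposition}
\label{prop:lip}
Assume $(H_1)$ and $(H_2)$. If $(x,u)\in X\times\mathcal U$,
$r=\|\phi[x,u]\|_2\le1$ and $\hat u\in\mathcal U$, then
$$
|x^u(T)-\alpha|\le Cr,\qquad
|J(x,u)-J(x^{\hat u},\hat u)|\le C\bigl(r+\|u-\hat u\|_q\bigr).
$$
\end{proposition}

\begin{proof}
The first estimate follows from \eqref{eq:stab} and $x(T)=\alpha$. By
Lemma~\ref{lem:rep}, $x$ stays in a bounded subset of $H^1$, while $x^u$ and
$x^{\hat u}$ stay in a bounded subset of $W^{1,\infty}$. So one value of $\varrho$
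serves in $(H_2)$. When we compare $(x,u)$ with $(x^u,u)$, the first factor in
$(H_2)$ is bounded in $L^2$, and hence $|J(x,u)-J(x^u,u)|\le C\|x-x^u\|_{H^1}$. When
we compare $(x^u,u)$ with $(x^{\hat u},\hat u)$, it is bounded in $L^{q'}$, and hence
$$
|J(x^u,u)-J(x^{\hat u},\hat u)|
\le C\bigl(\|x^u-x^{\hat u}\|_{W^{1,q}}+\|u-\hat u\|_q\bigr).
$$
It remains to apply \eqref{eq:stab}.
\end{proof}

We can now state the main result.

\begin{theorem}[Penalty convergence theorem with rates]
\label{th:main}
Assume $(A_1)$, $(A_2)$, $(H_1)$ and $(H_2)$. Let $(x_c,u_c)$ be approximate
solutions to \eqref{Pc}, and put
$$
r_c=\|\phi[x_c,u_c]\|_2,\qquad\lambda=q\Lambda,\qquad
\delta_c=c^{-1/(2\lambda-1)}.
$$
There are admissible pairs $(\hat x_c,\hat u_c)$ for \eqref{P} such that the
following hold as $c\to\infty$.
\begin{enumerate}
\item $V_c\to V$, $J(\hat x_c,\hat u_c)\to V$ and
$\|x_c-\hat x_c\|_{H^1}+\|u_c-\hat u_c\|_2\to0$.
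\item If $U$ is polyhedral, then $r_c=O(\delta_c^\lambda)$, and each of the
nonnegative quantities
$$
V-V_c,\qquad J(\hat x_c,\hat u_c)-V,\qquad
\|x_c-\hat x_c\|_{W^{1,q}}+\|u_c-\hat u_c\|_q
$$
is $O(\delta_c)$.
\item If $U$ is convex and $l$ is convex in $(b,v)$, then \eqref{Pc} has a solution.
Every sequence $c_n\to\infty$ has a subsequence along which $x_c\to\bar x$ uniformly
and $(\dot x_c,u_c)\to(\dot{\bar x},\bar u)$ weakly in $L^2$, where $(\bar x,\bar u)$
solves \eqref{P}.
\item If $U$ is a convex polytope and $l-\rho|v|^2$ is convex in $(a,b,v)$ for some
$\rho>0$, then \eqref{P} has a unique solution $(\bar x,\bar u)$, and
$\|x_c-\bar x\|_{H^1}+\|u_c-\bar u\|_2=O(\delta_c^{1/2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $V_c\le V<\infty$ and $J\ge0$, so $cr_c^2\le2(V+1)$ and $r_c\to0$. The set
$\mathcal F$ is closed in $L^1$, so we can choose $\hat u_c\in\mathcal F$ with
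$\|u_c-\hat u_c\|_1\le2\dist_{L^1}(u_c,\mathcal F)$. Put $\hat x_c=x^{\hat u_c}$.
Since $U$ is bounded,
\begin{equation}
\label{eq:interp}
\|u_c-\hat u_c\|_p\le C\|u_c-\hat u_c\|_1^{1/p},\qquad1\le p\le2.
\end{equation}
For large $c$, Proposition~\ref{prop:lip} gives $|x^{u_c}(T)-\alpha|\le Cr_c$ and
\begin{equation}
\label{eq:key}
V\le J(\hat x_c,\hat u_c)
\le V_c+\frac1c-\frac c2r_c^2+C\bigl(r_c+\|u_c-\hat u_c\|_q\bigr).
\end{equation}

1) By Theorem~\ref{th:eb}, $\|u_c-\hat u_c\|_1\to0$. The assertions follow from
\eqref{eq:stab}, \eqref{eq:interp}, \eqref{eq:key} and $V_c\le V$.

2) Theorem~\ref{th:eb} and \eqref{eq:interp} give
$r_c+\|u_c-\hat u_c\|_q\le Cr_c^{1/\lambda}$. By \eqref{eq:key},
$$
\frac c2r_c^2\le\frac1c+Cr_c^{1/\lambda}.
$$
Thus either $r_c\le2/c$ or $r_c^{2-1/\lambda}\le C/c$. Because
$1/c\le\delta_c^\lambda\le\delta_c$, in both cases $r_c\le C\delta_c^\lambda$. Hence
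$r_c+\|u_c-\hat u_c\|_q\le C\delta_c$, and \eqref{eq:key} and \eqref{eq:stab} give
the remaining estimates.

3) Extend $l$ by $+\infty$ for $v\notin U$. The integral of a nonnegative normal
integrand is sequentially lower semicontinuous under strong $L^1$ convergence of one
group of variables and weak $L^1$ convergence of the other, provided the integrand is
convex in the latter \cite{Iof}. Weak convergence in $H^1(I)$ implies uniform
convergence, and $\phi$ is continuous and affine. So $J$ and $J_c$ are weakly
sequentially lower semicontinuous on the closed convex set
$X\times\mathcal U\subset H^1\times L^2$. By Lemma~\ref{lem:rep}, pairs with bounded
$\|\phi\|_2$ form a bounded set. Therefore \eqref{Pc} has a solution, and
$(x_{c_n},u_{c_n})$ has a weakly convergent subsequence. Its limit satisfies
$\phi[\bar x,\bar u]=0$ and $J(\bar x,\bar u)\le V$.

4) A solution exists by item 3, and it is unique by strong convexity in $u$.
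Evaluating $J_c$ at the midpoint of $(x_c,u_c)$ and $(\bar x,\bar u)$, we obtain
$$
V_c\le\frac12\Bigl(V_c+\frac1c\Bigr)+\frac12V-\frac\rho4\|u_c-\bar u\|_2^2 .
$$
Now apply item 2 and \eqref{eq:stab}.
\end{proof}

\begin{remark}
Item 2 fails for general compact convex sets. Take $\dot x=u_2$, $x(0)=x(T)=0$,
$l=1-v_1$ and $U=\{v:0\le v_1\le1,\ e^{-2/v_1}\le v_2\le1\}$, where $e^{-2/0}=0$.
Only $u=0$ is admissible, so $V=T$. For large $c$, the pair $x=0$,
$u=(2/\log c,1/c)$ shows that $V-V_c\ge T\bigl(2/\log c-1/(2c)\bigr)$. No power rate
holds.
\end{remark}


\section{Sharpness of the rates}
\label{sec:sharp}

In this section $A_0=0$. The horizon and the sets $\mathcal A$, $\mathcal D$,
$\mathcal B$ are arbitrary, except that $\mathcal A$ contains a delay smaller than
$T$; otherwise $\Lambda=1$. Define $j_0\ge1$ by $\omega_{j_0}=\min\mathcal A$. Then
$n_{j_0}=1$, and $n_j=0$ for $j<j_0$. Put
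$$
\Pi_j=\prod_{i=j}^M(1+n_i),\qquad
k_j(s)=\frac{(s-\omega_j)^{n_j}}{n_j!}\,\mathbf 1_{(\omega_j,T)}(s),\qquad
\pi_j(a)=\sgn(a)\,\mathbf 1_{(\omega_j,\omega_j+|a|)},
$$
so that $\Lambda=\Pi_{j_0}^d$. For small $|a|$, the pulse $\pi_j(a)$ vanishes outside
$I_j$ and
\begin{equation}
\label{eq:pulse}
\int_Ik_i\,\pi_j(a)=
\begin{cases}
0,&i>j,\\
\sgn(a)|a|^{1+n_j}/(1+n_j)!,&i=j,\\
a\,k_i(\omega_j)+O(a^2),&i<j.
\end{cases}
\end{equation}

\begin{lemma}
\label{lem:cascade}
For small $\eta>0$ there is $\zeta_\eta=\sum_{j=j_0}^M\pi_j(a_j(\eta))$, where each
$a_j(\eta)$ tends to zero with $\eta$ and has constant sign or vanishes identically,
such that
$$
\int_Ik_M\zeta_\eta=\eta,\qquad\int_Ik_j\zeta_\eta=0\quad(j_0\le j<M),
$$
and $\eta^{-1/\Pi_{j_0}}\int_I\zeta_\eta$ has a finite nonzero limit as $\eta\to0$.
\end{lemma}

\begin{proof}
By \eqref{eq:pulse} the equations are triangular. They are solved by
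$a_M=((1+n_M)!\,\eta)^{1/(1+n_M)}$ and
$$
a_j=-\sgn(b_j)\bigl((1+n_j)!\,|b_j|\bigr)^{1/(1+n_j)},\qquad
b_j=\sum_{i>j}\int_Ik_j\,\pi_i(a_i).
$$
We must rule out cancellation in $b_j$ when $n_j\ge1$. We show by downward induction
that $\eta^{-1/\Pi_j}(a_j,\dots,a_M)$ converges as $\eta\to0$, and that one of two
cases holds:
\begin{itemize}
\item[(a)] the entry of index $j$ is the only nonzero entry of the limit;
\item[(b)] the limit has exactly two nonzero entries, and $a_j+\dots+a_M=0$ for all
small $\eta$.
\end{itemize}
Case (a) holds for $j=M$. Suppose that the claim holds for $j+1$, with limit
$(a_i^*)_{i>j}$. By \eqref{eq:pulse},
$$
\eta^{-1/\Pi_{j+1}}b_j\longrightarrow\sum_{i>j}a_i^*k_j(\omega_i).
$$
If $n_j\ge1$, then $k_j$ is positive and strictly increasing on $(\omega_j,T)$, so
this limit is nonzero in both cases. Hence $\eta^{-1/\Pi_j}a_j$ has a nonzero limit.
Since $\Pi_j>\Pi_{j+1}$, case (a) holds for $j$.

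If $n_j=0$, then $\Pi_j=\Pi_{j+1}$ and $a_j=-(a_{j+1}+\dots+a_M)$. In case (a) for
$j+1$, this adds a second nonzero entry to the limit. In case (b), $a_j\equiv0$.
Either way, case (b) holds for $j$.

The induction also proves the assertion on the signs. As $n_{j_0}=1$, case (a) holds
for $j_0$, which gives the last assertion.
\end{proof}

We write $f\asymp g$ if $\kappa g\le f\le Cg$ for all large $c$, or for all small
$\varepsilon$.

\begin{theorem}[Sharpness]
\label{th:sharp}
Let the delays be as above, let $d\ge1$ and $U=[0,1]^d$. There are a system
\eqref{eq:sys} with $A_0=0$ and $N=dM+1$, a target $\alpha$ with
$\mathcal F=\{\bar u\}$, and a piecewise constant function $v^*$ with the following
properties.
\begin{enumerate}
\item For $l=1+|v-v^*(t)|^2$ and $q=1$, all approximate solutions satisfy
$$
V-V_c\asymp\delta_c,\qquad r_c\asymp\delta_c^\Lambda,\qquad
\|u_c-\bar u\|_1\asymp\delta_c,\qquad\|u_c-\bar u\|_2\asymp\delta_c^{1/2}.
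$$
\item For each $q\in(1,2]$ there is a positive $\gamma\in L^{q'}(I)$ such that, for
$l=1+\gamma(t)|v-v^*(t)|^2$ and large $c$, we have
$V-V_c\ge\kappa\,\delta_c/(\log c)^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the system.} Here $R$ is integration from $0$. Put
$Y_j=S_{\omega_j}R^{1+n_j}$, so that $(Y_jf)(T)=\int_Ik_j(s)f(T-s)\,ds$. With
$1\le i\le d$ and $u_{d+1}=0$, consider the $dM+1$ functions
\begin{equation}
\label{eq:ex}
x_*=Y_Mu_1,\qquad
x_{i,j}=
\begin{cases}
Y_ju_i,&j_0\le j<M,\\
Y_ju_i+Y_Mu_{i+1},&0\le j<j_0.
\end{cases}
\end{equation}
For $h\in\mathcal A\cup\mathcal D$ we have $\omega_M+h\ge T$, by maximality of
$\omega_M$. Thus $S_hY_M=0$ and $S_hx_{i,j}=S_hY_ju_i$.

For $0\le j\le M$, choose a route of duration $\omega_j$ and order $n_j$. If it has no
steps, then $\omega_j\in\mathcal B$ and $(Y_ju_i)'=S_{\omega_j}u_i$. Otherwise delete
its last step $h$. What remains has duration $\omega_{j'}$ with $j'<j$, and its order
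is $n_{j'}$, since otherwise $n_j$ would not be maximal. Hence
$(Y_ju_i)'=S_hx_{i,j'}$ for a state step, and $(Y_ju_i)'=S_h\dot x_{i,j'}$ for a
neutral step. Differentiating \eqref{eq:ex} now shows that it is the solution $x^u$ of
a system \eqref{eq:sys} with $A_0=0$ and zero initial data.

\emph{Step 2: the target.} Put $\zeta_{-\eta}=-\zeta_\eta$. For small $\varepsilon>0$
define $\eta_1=\varepsilon$ and $\eta_{i+1}=-\int_I\zeta_{\eta_i}$ for $1\le i\le d$.
By Lemma~\ref{lem:cascade}, each $\eta_i$ has constant sign, and
$|\eta_{d+1}|\asymp\varepsilon^{1/\Lambda}$. Let
$$
\Delta_i=\zeta_{\eta_i}\quad(i<d),\qquad
\Delta_d=\zeta_{\eta_d}+\pi_{j_0-1}(\eta_{d+1}).
$$
Choose $\varsigma_{i,j}\in\{-1,1\}$, independent of $\varepsilon$, with
$\varsigma_{i,j}\Delta_i\ge0$ on $I_j$. For $i<d$ we have $\Delta_i=0$ on $I_{j_0-1}$,
so we may require
\begin{equation}
\label{eq:sign}
\varsigma_{i,j_0-1}=\varsigma_{i+1,M}.
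\end{equation}
Define $\bar u_i(T-s)=(1-\varsigma_{i,j})/2$ for $s\in I_j$, and
$\alpha=x^{\bar u}(T)$. The control given by
$u^\varepsilon_i(T-s)=\bar u_i(T-s)+\Delta_i(s)$ takes values in $\{0,1\}^d$.

Replacing $\bar u$ by $u^\varepsilon$ changes $x_*(T)$ by $\varepsilon$. It leaves
$x_{i,j}(T)$ unchanged for $j\ge j_0$, by Lemma~\ref{lem:cascade}. For $j<j_0$ the
change is $\int_I\zeta_{\eta_i}+\eta_{i+1}=0$. Thus
\begin{equation}
\label{eq:miss}
|x^{u^\varepsilon}(T)-\alpha|=\varepsilon.
\end{equation}

\emph{Step 3: an estimate for all controls.} Let $u\in\mathcal U$ and
$\epsilon_u=|x^u(T)-\alpha|$. On $I_j$ we have
$$
\xi_i(s):=|u_i-\bar u_i|(T-s)=\varsigma_{i,j}(u_i-\bar u_i)(T-s)\in[0,1].
$$
Put $a_{i,j}=\int_{I_j}\xi_i$ and $b_{i,j}=\int_{I_j}k_j\xi_i$. Order the pairs as
$(1,M),\dots,(1,0),(2,M),\dots,(d,0)$. Let $\Sigma_{i,j}$ be $\epsilon_u$ plus the sum
of the $a_{i',j'}$ over the pairs preceding $(i,j)$. Then $b_{i,j}\le C\Sigma_{i,j}$
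for every pair, as we see from the terminal values of \eqref{eq:ex}:
\begin{itemize}
\item for $(1,M)$ use $x_*$, and for $j_0\le j<M$ use $x_{i,j}$;
\item by \eqref{eq:sign}, the component $x_{i,j_0-1}$ gives
$b_{i,j_0-1}+b_{i+1,M}\le C\Sigma_{i,j_0-1}$, where $b_{d+1,M}=0$;
\item for $j<j_0-1$, the difference $x_{i,j}-x_{i,j+1}$ gives
$b_{i,j}\le2\epsilon_u$.
\end{itemize}
Splitting $I_j$ at $\omega_j+h$ gives $a_{i,j}\le h+n_j!\,h^{-n_j}b_{i,j}$ for all
$h>0$, and so $a_{i,j}\le Cb_{i,j}^{1/(1+n_j)}$. Therefore
$$
\Sigma_{i,j}+a_{i,j}\le C\Sigma_{i,j}^{1/(1+n_j)}.
$$
The product of the factors $1+n_j$ over the pairs before $(d,j_0)$ is $\Lambda/2$, and
all pairs after $(d,j_0)$ have $n_j=0$. It follows that
$$
b_{d,j_0}\le C\epsilon_u^{2/\Lambda},\qquad
\|u-\bar u\|_1\le C\bigl(a_{d,j_0}+\epsilon_u^{2/\Lambda}\bigr).
$$
The same splitting, with the Cauchy--Schwarz inequality on the first part, gives
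$a_{d,j_0}\le\sqrt h\,\|u-\bar u\|_2+b_{d,j_0}/h$. Hence
\begin{equation}
\label{eq:conc}
\|u-\bar u\|_1\le C\bigl(\sqrt h\,\|u-\bar u\|_2+\epsilon_u^{2/\Lambda}/h\bigr),
\qquad0<h\le1.
\end{equation}
Taking $\epsilon_u=0$ and $h\to0$, we find $\mathcal F=\{\bar u\}$.

\emph{Step 4: the rates.} Put $v^*_i=1-\bar u_i$. For $l=1+\gamma(t)|v-v^*(t)|^2$,
\begin{equation}
\label{eq:gain}
V-J(x,u)=\int_I\gamma(T-s)\sum_{i=1}^d\bigl(2\xi_i(s)-\xi_i(s)^2\bigr)\,ds.
\end{equation}
The function
$x^\varepsilon(t)=x^{u^\varepsilon}(t)+(t/T)(\alpha-x^{u^\varepsilon}(T))$ belongs to
$X$, and $\|\phi[x^\varepsilon,u^\varepsilon]\|_2\le C\varepsilon$ by
\eqref{eq:miss}. Put $t_0=T-\omega_{j_0-1}$. Keeping only the pulse
$\pi_{j_0-1}(\eta_{d+1})$ in \eqref{eq:gain}, we obtain
\begin{equation}
\label{eq:low}
V-V_c\ge\int_0^{|\eta_{d+1}|}\gamma(t_0-s)\,ds-Cc\,\varepsilon^2 .
\end{equation}
Note also that $c\,\delta_c^{2\lambda}=\delta_c$.

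For item 1, $\gamma=1$, and the upper bounds come from Theorem~\ref{th:main}. With
$\varepsilon=\vartheta\delta_c^\Lambda$, inequality \eqref{eq:low} gives
$V-V_c\ge(\kappa\vartheta^{1/\Lambda}-C\vartheta^2)\delta_c$, and the coefficient is
positive for a small fixed $\vartheta$. By \eqref{eq:gain},
$$
C\|u_c-\bar u\|_1\ge V-J(x_c,u_c)\ge V-V_c-1/c.
$$
Since $\Lambda\ge2$, we have $1/c=o(\delta_c)$, and so
$\|u_c-\bar u\|_1\ge\kappa\delta_c$. Theorem~\ref{th:eb} and
Proposition~\ref{prop:lip} then give $r_c\ge\kappa\delta_c^\Lambda$. Finally,
$\epsilon_{u_c}\le Cr_c\le C\delta_c^\Lambda$, so \eqref{eq:conc} with $h=H\delta_c$
yields
$$
\kappa\delta_c\le C\bigl(\sqrt{H\delta_c}\,\|u_c-\bar u\|_2+\delta_c/H\bigr).
$$
A large fixed $H$ gives $\|u_c-\bar u\|_2\ge\kappa\delta_c^{1/2}$.

For item 2, take $\gamma(t)=|t-t_0|^{-1/q'}/\log(eT/|t-t_0|)$, which lies in $L^{q'}$
because $q'>1$. The integral in \eqref{eq:low} is at least
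$\kappa\varepsilon^{1/\lambda}/\log(1/\varepsilon)$. With
$\varepsilon=(\delta_c/\log c)^\lambda$ we get
$$
V-V_c\ge\delta_c\bigl(\kappa(\log c)^{-2}-C(\log c)^{-2\lambda}\bigr).
$$
As $\lambda>1$, this completes the proof.
\end{proof}


\section{Conclusion}
\label{sec:conc}

For linear delayed systems with a compact control set and a cost satisfying $(H_1)$
and $(H_2)$, the penalty method needs neither convexity nor a constraint
qualification: approximate penalized solutions become strongly close to a minimizing
family of admissible pairs. In the convex case we recover the conclusion of
\cite[Theorem~3.3]{BT}. For polyhedral control sets, the error in the optimal value is
$O(c^{-1/(2q\Lambda-1)})$.

When $A_0=0$, as in \cite{BT}, and some state delay is shorter than $T$, this exponent
cannot be improved. The worst-case rate is then governed by the additive relations
among the delays. For example, let $T=3$ and $d=q=1$, with state delays only. The
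delays $\{1,2\}$ give $\Lambda=6$ and the rate $c^{-1/11}$. The delays $\{1,\sqrt2\}$
give the durations $0,1,\sqrt2,2,1+\sqrt2,2\sqrt2$, hence $\Lambda=108$ and the rate
$c^{-1/215}$.

Sharpness has been proved for the cube in state dimension $dM+1$. We do not claim it
for smaller state dimensions, for every polytope, or for $A_0\ne0$. In those cases
Theorem~\ref{th:main} provides an upper bound only.


\end{document}
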